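# Selective Inference Along Fitted Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

After a group of variables is selected, the truncated projection lemma of Yang, Barber, Jain and Lafferty gives an exact confidence interval for the signal along the group's least squares direction. We ask whether this is also possible along the direction that the selection algorithm itself has fitted. Conditioning on that direction generally rules out exact inference. We show that, conditionally on any open selection event, every locally Lipschitz direction nevertheless admits an exact finite-sample interval. When the selection and the direction are stable near the observed data, the interval is almost as short as the naive one. The method adds noise after selection so that the standardized error has a known law. We characterize the attainable laws, construct independent pivots for several groups, and give explicit procedures for forward stepwise regression, iterative hard thresholding and the group lasso.

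## 1 Introduction

Exact selective inference usually concerns a contrast chosen from a finite list. Once the selection event is given, the contrast is fixed, and the polyhedral lemma of Lee et al. [5] supplies a confidence interval for it. Grouped variables lead to a different kind of target. Let $Y\sim\mathcal N(\mu,\sigma^2I_n)$, and let $\mathcal L$ be the subspace associated with a selected group. Building on the test of Loftus and Taylor [6], Yang et al. [18] obtain an exact interval for $\langle \mathrm{dir}_{\mathcal L}(Y),\mu\rangle$, where $\mathrm{dir}_{\mathcal L}(Y)$ is the direction of the projection of $Y$ onto $\mathcal L$. This contrast varies continuously with the data, even after selection.

In this paper we ask which other directions $u(Y)$ allow exact inference on $\langle u(Y),\mu\rangle$. The group lasso and iterative hard thresholding, two of the methods treated in [18], do not report the least squares fit. An analyst will want to know how much signal lies along the fit that was reported. A regularized direction can also be much better aligned with $\mu$, and then it gives a much better lower bound on the size of the group effect.

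The existing answers are partial. Taylor et al. [13] give an exact pivot at the maximizer of a Gaussian process, by conditioning on the maximizer. For a general smooth direction, Stein's identity [12] gives an unbiased estimate, and Bellec and Zhang [1] give the variance of its error. Trippe et al. [14] meet targets of this form when comparing two estimators; their bounds are conservative for shrinkage to a subspace and approximate for general affine estimators. Randomizing before selection permits approximate inference for the group lasso [9] and exact inference by splitting [11], but it changes the selected model and the fitted direction.

Our main result is an exact interval for every locally Lipschitz direction, conditional on any open selection event, with both computed from the original data. The error law does not depend on the dimension, the event or the direction. The starting point is Ramer's classical change of variables [10]. We use it to find the only possible noise that completes the estimation error to a prescribed law. The formula produces a signed density, and the main work is to prove that it is nonnegative. Constructing exact procedures with a differential operator recalls Wijsman's D method [17], and our use of a slowly varying noise scale resembles smooth sensitivity in differential privacy [8].

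Section 2 states the results, Section 3 applies them to three selection methods, and Section 4 gives two examples. The main proofs are in the appendix.

## 2 Main results: selective inference along a fitted direction

We assume that $\sigma$ is known and rescale so that $Y\sim\mathcal N(\mu,I_n)$. The selection event is a fixed nonempty open set $\mathcal A\subseteq\mathbb R^n$. We write $\mathbb P_\mu$ and $\mathbb E_\mu$ for probability and expectation *conditional on* $Y\in\mathcal A$. The projection onto a subspace $\mathcal L$ is $\mathcal P_{\mathcal L}$, and $\mathrm{dir}_{\mathcal L}(y)=\mathcal P_{\mathcal L}y/\|\mathcal P_{\mathcal L}y\|_2$. The Jacobian matrix of a locally Lipschitz map $f$ is $Df$; it exists almost everywhere. The law with density $e^{-|x|/b}/2b$ is $\mathrm{Lap}(b)$, and $*$ denotes convolution.

A *direction rule* is a locally Lipschitz map $u:\mathcal A\to\mathbb S^{n-1}$. We study the following problem.

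$$\text{Question}_u:\ \text{Is there an exact selective confidence interval for }\tau=\langle u(Y),\mu\rangle\,?$$

If $u$ takes values in $\mathcal L$, then $\tau\le\|\mathcal P_{\mathcal L}\mu\|_2$, and $\tau=0$ whenever $\mu\perp\mathcal L$. An answer therefore also gives a lower confidence bound and a p-value for the group.

### 2.1 Background: The truncated projection lemma

Take $u=\mathrm{dir}_{\mathcal L}$ and $k=\dim\mathcal L$. By [18, Lemma 1], given $u(Y)$, $\mathcal P_{\mathcal L}^\perp Y$ and $Y\in\mathcal A$, the length $\|\mathcal P_{\mathcal L}Y\|_2$ has density proportional to $r^{k-1}e^{-r^2/2+r\tau}$ on a known subset of $\mathbb R_+$. This is a one-parameter exponential family in $\tau$.

The argument uses a special property of the least squares direction: moving $y$ along $u(y)$ leaves $u(y)$ unchanged. In other words, the set

$$\mathcal F_y=\{x\in\mathcal A:\ u(x)=u(y),\ x-y\in\mathbb R\,u(y)\}$$

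contains a line segment.

### 2.2 Curved directions

Without this property, conditioning on the direction can leave nothing to work with.

**Proposition 1.** *Suppose that $\mathcal F_y$ is finite for all $y$ in a Borel set of positive measure, and let $\alpha\in(0,1)$. No real-valued statistic $L$, randomized or not, satisfies $\mathbb P_\mu\{L\le\tau\mid u(Y)\}=1-\alpha$ almost surely for every $\mu$.*

Consider a linear fit, $u(y)=By/\|By\|_2$. Then $\mathcal F_y=\{y\}$ unless $B^2y$ is parallel to $By$. The latter condition defines an algebraic set, which is either null or all of $\mathbb R^n$. In the second case every nonzero vector in the range of $B$ is an eigenvector, so $B^2=cB$ for some scalar $c$. Proposition 1 thus applies to every other $B$. Among symmetric matrices, only multiples of projections escape it.

We will therefore condition on the selection event and average over the direction.

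### 2.3 Key lemma: Completing the error to a fixed law

A *weight* is a function $w>0$ on $\mathcal A$ such that $v=wu$, extended by zero outside $\mathcal A$, is bounded and Lipschitz on $\mathbb R^n$. Put $J=Dv$. Any randomized estimate of $\tau$ can be written as

$$\widehat\tau=\langle u(Y),Y\rangle+\xi/w(Y),$$

where the conditional law of $\xi$ given $Y$ is free of $\mu$. We call a law $F$ *attainable* if some such estimate has $w(Y)(\widehat\tau-\tau)\sim F$ under every $\mathbb P_\mu$.

**Lemma 1** (Noise completion). *Let $w$ be a weight and let $F$ have characteristic function $\phi_F$. Suppose that, for almost every $y\in\mathcal A$,*

$$\mathbb E\big[e^{is\xi}\mid Y=y\big]=\phi_F(s)\,\det\big(I-isJ(y)\big)\,e^{s^2w(y)^2/2}\quad\text{for all }s\in\mathbb R. \tag{1}$$

*Then $w(Y)(\widehat\tau-\tau)\sim F$ under every $\mathbb P_\mu$. If $F$ has a finite moment generating function near zero, then (1) is also necessary.*

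Two special cases illustrate the formula.

*Special case 1: no selection and a nilpotent Jacobian.* If $\mathcal A=\mathbb R^n$, $w=1$ and $J$ is nilpotent, we may take $\xi=0$ and $F=\mathcal N(0,1)$. This covers fixed contrasts, and is a finite-dimensional form of a result of Üstünel and Zakai [15].

*Special case 2: one observation, reported if positive.* Let $\mathcal A=(0,\infty)$, $u=1$ and $w(y)=\min\{1,by\}$. Let $Z$ and $E$ be independent standard normal and exponential variables. Take $\xi=bE$ if $Y>1/b$, and $\xi=\sqrt{1-w(Y)^2}\,Z$ otherwise. Then $w(Y)(Y-\mu)+\xi$ has the law of $Z+bE$ for every $\mu$. As $\mu\to\infty$ the data supply the normal part of this law, and as $\mu\to-\infty$ they supply the exponential part.

### 2.4 Selective inference along an arbitrary direction

In general $J$ is not symmetric and has many complex eigenvalues. We need a single law $F$ for which the right side of (1) is a characteristic function at almost every $y$.

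A *margin* is a 1-Lipschitz function $m:\mathbb R^n\to[0,\infty)$ that is positive exactly on $\mathcal A$ and satisfies $m\|Du\|_F\le1$ almost everywhere on $\mathcal A$. Margins always exist. For example, set $m=0$ outside $\mathcal A$, and on $\mathcal A$ set

$$m(y)=\sup\{r>0:\ \mathbb B(y,r)\subseteq\mathcal A\text{ and }\|Du\|_F\le1/r\text{ a.e. on }\mathbb B(y,r)\}.$$

This is positive because $u$ is locally Lipschitz. It is 1-Lipschitz because $\mathbb B(x,r-\|x-y\|_2)\subseteq\mathbb B(y,r)$, and $m\|Du\|_F\le1$ holds at Lebesgue points of $Du$. It is infinite only if $\mathcal A=\mathbb R^n$ and $u$ is constant, in which case any positive constant is a margin.

Let $\psi$ be the density of $\mathcal N(0,1)*\mathrm{Lap}(1)$. For a real square matrix $M$, the expression $\det(I+M\partial)$ is a polynomial in $\partial=\mathrm d/\mathrm dx$, and we define

$$h_M(x)=\big[\det(I+M\partial)\,\psi\big](x-\operatorname{tr}M).$$

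For $b>0$, let $F_b=\mathcal N(0,1+b^2)*\mathrm{Lap}(b)$, and let $c_\alpha$ be its upper $\alpha$ quantile.

**Theorem 1** (Selective inference along a fitted direction). *Let $u$ be any direction rule, let $m$ be a margin, and fix $b>0$. Then $w=\min\{1,bm/3\}$ is a weight, and $h_{J(y)/b}$ is a probability density for almost every $y$. Given $Y$, draw independent $H\sim h_{J(Y)/b}$ and $Z\sim\mathcal N(0,1)$, and set*

$$\widehat\tau=\langle u(Y),Y\rangle+\frac{bH-\operatorname{tr}J(Y)+\sqrt{1-w(Y)^2}\,Z}{w(Y)}. \tag{2}$$

*Then $w(Y)(\widehat\tau-\tau)\sim F_b$ under every $\mathbb P_\mu$. In particular,*

$$\mathbb P_\mu\left\{|\widehat\tau-\tau|\le c_{\alpha/2}\max\Big(1,\frac{3}{b\,m(Y)}\Big)\right\}=1-\alpha. \tag{3}$$

*If $u$ takes values in $\mathcal L$, then $L_\alpha=\widehat\tau-c_\alpha/w(Y)$ satisfies*

$$\mathbb P_\mu\{\|\mathcal P_{\mathcal L}\mu\|_2\ge L_\alpha\}\ge\mathbb P_\mu\{\tau\ge L_\alpha\}=1-\alpha.$$

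*In that case $P=1-F_b(w(Y)\widehat\tau)$ is uniform when $\mu\perp\mathcal L$, and $P<\alpha$ exactly when $L_\alpha>0$.*

The law $F_b$ is that of a standard normal variable plus independent centered noise of variance $3b^2$. Taylor's theorem gives $\sup|F_b-\Phi|=O(b^2)$, so $c_\alpha=z_\alpha+O(b^2)$ as $b\to0$, where $z_\alpha$ is the normal quantile. Hence (3) has $1+O(b^2)$ times the naive length whenever $m(Y)\ge3/b$. Near the boundary of $\mathcal A$ the interval becomes long, as polyhedral intervals also do [4].

### 2.5 The best possible error law

Since Lemma 1 is an equivalence, it also shows what cannot be improved. We write $\|\cdot\|_{S_3}$ for the $\ell_3$ norm of the singular values.

**Theorem 2** (Attainable laws). *Fix a weight $w$, and consider laws with a finite moment generating function near zero. Let $V=\operatorname{ess\,sup}_{\mathcal A}\{w^2+\operatorname{tr}(J^2)\}$.*

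*(a) Every attainable law has variance at least $V$. Conversely, if $\varepsilon>0$, $\|J\|_{S_3}\le\varepsilon$ and $\|J-J^\top\|_F\le2\varepsilon$ almost everywhere, then $\mathcal N(0,V+12\varepsilon^2)*\mathrm{Lap}(20\varepsilon)$ is attainable.*

*(b) Suppose that $J$ has a real eigenvalue of modulus at least $\kappa>0$ on a set of positive measure. Then every attainable $F$ has $\int e^{a|x|}\,\mathrm dF(x)=\infty$ for all $a>1/\kappa$.*

*(c) A law can be attained without randomization only if $w$ and the characteristic polynomial of $J$ are almost everywhere constant on $\mathcal A$.*

Part (a) determines the smallest attainable variance up to $O(\varepsilon^2)$, with an absolute constant. It is useful for large groups, where $\|J\|_{S_3}$ can be small although $\|J\|_F$ is not. Parts (b) and (c) explain the Laplace tails and the randomization in Theorem 1. These statements concern pivots of the form $w(\widehat\tau-\tau)$; we do not claim optimality among all confidence intervals.

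### 2.6 Several directions at once

The same construction can make the pivots for different groups exactly independent.

**Theorem 3** (Independent pivots). *Let $u_1,\dots,u_q$ be direction rules on $\mathcal A$, with margins $m_j$ and targets $\tau_j$. Suppose that $\sum_ju_ju_j^\top\preceq\Lambda I$ on $\mathcal A$ for a constant $\Lambda$. Fix $b>0$ and put $w_j=\min\{1,bm_j/(12q)\}$. There are randomized estimates $\widehat\tau_j$ such that, under every $\mathbb P_\mu$, the variables $w_j(Y)(\widehat\tau_j-\tau_j)$ are independent with common law $\mathcal N(0,\Lambda+b^2)*\mathrm{Lap}(b)$.*

If $u_j$ takes values in $\mathcal L_j$, we may take $\Lambda=\|\sum_j\mathcal P_{\mathcal L_j}\|_{\mathrm{op}}$, which equals one for orthogonal groups. The theorem then gives intervals with exact simultaneous coverage, and mutually independent p-values for the null groups.

## 3 Applications to group-sparse selection methods

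We now find explicit margins for the three methods of [18]. The design $X$ is fixed, with column blocks $X_g$. For a selected set of groups $\mathcal S$ and $g\in\mathcal S$, let $\mathcal L_g=\mathrm{span}(\mathcal P^\perp_{X_{\mathcal S\setminus g}}X_g)$ and $k=\dim\mathcal L_g$.

### 3.1 General recipe

We need two ingredients:

1. A Lipschitz fit $f:\mathbb R^n\to\mathcal L_g$, nonzero almost everywhere on $\mathcal A$, with $\|Df\|_F\le K$ almost everywhere.
2. A 1-Lipschitz function $d\ge0$ that is positive exactly on $\mathcal A$.

Remove the null set where $f=0$ from $\mathcal A$, and let $u=f/\|f\|_2$. Since $Du=(I-uu^\top)Df/\|f\|_2$, a margin and the corresponding Jacobian are

$$m=\min\{d,\ \|f\|_2/K\},\qquad J=\frac{w}{\|f\|_2}(I-uu^\top)Df+u\,\nabla w^\top. \tag{4}$$

The range of $J$ lies in $\mathcal L_g$, so the determinant defining $h_{J/b}$ reduces to a $k\times k$ determinant. Apart from $K$, the procedure uses only the values and first derivatives of $f$ and $d$ at the observed response.

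If $\mathcal A$ is given by finitely many comparisons $\|M_iy\|_2>\|N_iy\|_2$, we can take

$$d(y)=\min_i\frac{(\|M_iy\|_2-\|N_iy\|_2)_+}{\|M_i\|_{\mathrm{op}}+\|N_i\|_{\mathrm{op}}}. \tag{5}$$

### 3.2 Forward stepwise regression

At step $t$, this method adds the group $g_t$ that maximizes $\|X_g^\top\mathcal P^\perp_{X_{\mathcal S_{t-1}}}y\|_2$. The event that $g_1,\dots,g_t$ are selected in this order is a list of norm comparisons, so (5) applies.

Write $\widetilde X=\mathcal P^\perp_{X_{\mathcal S_{t-1}}}X_{g_t}$. The winning score is $\max_{\|\beta\|_2=1}\langle\widetilde X\beta,y\rangle$. The combination of features that attains it points along $f(y)=By$, where $B=\widetilde X\widetilde X^\top$.

Unless the nonzero singular values of $\widetilde X$ are all equal, Proposition 1 rules out exact inference conditional on this direction. Theorem 1 applies with $K=\|B\|_F$.

### 3.3 Iterative hard thresholding (IHT)

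Start IHT at zero with step sizes $\eta_t$, and condition on the supports $\mathcal S_1,\dots,\mathcal S_T$. Let $\Pi_t$ be the coordinate projection onto the groups in $\mathcal S_t$. On this event, the $t$-th iterate before thresholding is $M_ty$, where

$$M_1=\eta_1X^\top,\qquad M_t=(I-\eta_tX^\top X)\Pi_{t-1}M_{t-1}+\eta_tX^\top .$$

The event consists of the comparisons $\|(M_ty)_g\|_2>\|(M_ty)_{g'}\|_2$ for $g\in\mathcal S_t$ and $g'\notin\mathcal S_t$, so (5) applies again.

The part of the final fit that only group $g$ can explain is $f(y)=By$, with $B=\mathcal P_{\mathcal L_g}X\Pi_TM_T$. Whenever $B\ne0$, we use (4) with $K=\|B\|_F$. No symmetry of $B$ or restriction on the step sizes is needed.

### 3.4 The group lasso

Suppose that the group lasso with penalty $\lambda$ selects $\mathcal S$. Assume that $X_{\mathcal S}$ has full column rank and that no unselected group lies in its span. Let $\widetilde\beta(y)$ solve the problem restricted to $\mathcal S$, with fit $\widetilde\mu=X_{\mathcal S}\widetilde\beta$ and residual $\widetilde r=y-\widetilde\mu$.

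By convex duality, $\widetilde r$ is the projection of $y$ onto $\{z:\|X_g^\top z\|_2\le\lambda\text{ for all }g\in\mathcal S\}$. Hence $\widetilde r$ and $\widetilde\mu$ are 1-Lipschitz, and so is

$$d(y)=\min\left\{\min_{g\in\mathcal S}\|\mathcal P_{\mathcal L_g}\widetilde\mu\|_2,\ \ \min_{g\notin\mathcal S}\frac{(\lambda-\|X_g^\top\widetilde r\|_2)_+}{\|X_g\|_{\mathrm{op}}}\right\}.$$

The vector $\mathcal P_{\mathcal L_g}\widetilde\mu$ vanishes exactly when $\widetilde\beta_g=0$. By the optimality conditions, $\mathcal A=\{d>0\}$ is therefore the event that $\mathcal S$ is selected, apart from ties $\|X_g^\top\widetilde r\|_2=\lambda$ with $g\notin\mathcal S$. These ties form a null set, because $\|X_g^\top\widetilde r\|_2^2$ is a nonconstant quadratic along any direction orthogonal to $X_{\mathcal S}$ but not to $X_g$.

We take $f=\mathcal P_{\mathcal L_g}\widetilde\mu$ and $K=\sqrt k$. On $\mathcal A$, the restricted solution is the reported one, and differentiating the optimality conditions gives the formula of Vaiter et al. [16],

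$$D\widetilde\mu=X_{\mathcal S}(X_{\mathcal S}^\top X_{\mathcal S}+\lambda\Omega)^{-1}X_{\mathcal S}^\top,\qquad \Omega=\operatorname{diag}_{g\in\mathcal S}\left(\frac{I}{\|\widetilde\beta_g\|_2}-\frac{\widetilde\beta_g\widetilde\beta_g^\top}{\|\widetilde\beta_g\|_2^3}\right).$$

Thus (4) is explicit, and we obtain an exact interval for the signal along the group's fitted contribution.

## 4 Examples

Both examples are analytic; we report no simulations. In each, $f(y)=By$ for a symmetric smoother $B$ with range in $\mathcal L$ and $\|B\|_{\mathrm{op}}=1$. We set $K=\|B\|_F\ge1$, so that $K^2$ is the effective dimension of the smoother.

### 4.1 A smooth effect in a large group

Suppose that the group is reported when $\|BY\|_2>\lambda$, so that $d(y)=(\|By\|_2-\lambda)_+$. Write $\theta=\|\mathcal P_{\mathcal L}\mu\|_2$. Fix $b$ and $\alpha$, and consider a sequence of problems with

$$\|B\mu-\mathcal P_{\mathcal L}\mu\|_2+K+\lambda=o(\theta),\qquad\theta=o(\sqrt k).$$

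Then $\|BY-\mathcal P_{\mathcal L}\mu\|_2=o_P(\theta)$. It follows that the selection probability tends to one, that $m(Y)\to\infty$, and that $\tau/\theta\to1$ in probability. Theorem 1 gives $L_\alpha=\tau+O_P(1)$, and so $L_\alpha/\theta\to1$ in probability.

In contrast,

$$\langle\mathrm{dir}_{\mathcal L}(Y),\mu\rangle=\frac{\theta^2+O_P(\theta)}{\|\mathcal P_{\mathcal L}Y\|_2}=o_P(\theta).$$

The bound of [18] lies below this quantity with probability $1-\alpha$. It therefore exceeds any fixed fraction of $\theta$ with probability at most $\alpha+o(1)$, while the bound along the fitted direction recovers the whole effect.

### 4.2 Large effective dimension

When $K$ is large and $\|BY\|_2$ is comparable to $K$, Theorem 2 improves the constant in (3). For any selection event with a function $d$ as in Section 3.1, put

$$\delta=K^{-1/3},\qquad\rho=\sqrt{\|By\|_2^2+K^2},\qquad w=\min\{\|By\|_2/\rho,\ \delta d\}.$$

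Then $w$ is $\delta$-Lipschitz and $J=tB+ua^\top$, where $t=w/\|By\|_2\le1/\rho\le1/K$ and $a=\nabla w-tBu$. Since $\|a\|_2\le2\delta$ and $\|B\|_{S_3}\le K^{2/3}$,

$$\|J\|_{S_3}\le3\delta,\qquad\|J-J^\top\|_F\le4\delta,$$

$$w^2+\operatorname{tr}(J^2)=t^2\rho^2+2t\,a^\top Bu+(a^\top u)^2\le1+8\delta^2 .$$

The argument in Appendix A.1 shows that $w$ is a weight. Apply Theorem 2(a) with $\varepsilon=3\delta$, adding normal noise if $V<1+8\delta^2$. The result is an exact interval of half-width

$$\big(z_{\alpha/2}+O(K^{-2/3})\big)\max\left\{\sqrt{1+K^2/\|BY\|_2^2},\ \ K^{1/3}/d(Y)\right\}.$$

The first term in the maximum is the cost of fitting the direction, and the second is the cost of selection.

## 5 Conclusion

The least squares direction is special because one can condition on it. Exact selective inference does not need this property: it is available along every locally Lipschitz direction, at nearly the naive length when the fit is stable. Our procedures require a known noise variance and add randomness after selection. We do not know whether the results extend to unknown variance, or whether nonrandomized exact intervals of some other form exist for curved directions.

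## A Proofs

We write $\widehat g(s)=\int e^{isx}g(x)\,\mathrm dx$, so that differentiation multiplies $\widehat g$ by $-is$, and $\widehat\psi(s)=e^{-s^2/2}/(1+s^2)$.

We use the classical inequalities of Schur and Weyl. The eigenvalues $\kappa_j$ of any complex square matrix $M$ satisfy

$$\sum|\kappa_j|^2\le\|M\|_F^2,\qquad\sum(\operatorname{Im}\kappa_j)^2\le\tfrac14\|M-M^*\|_F^2,\qquad\sum|\kappa_j|^3\le\|M\|_{S_3}^3. \tag{6}$$

Also, $|1+z|^2=1+2\operatorname{Re}z+|z|^2\le e^{2\operatorname{Re}z+|z|^2}$, which gives

$$|(1+z)e^{-z}|\le e^{|z|^2/2},\qquad|\det(I+M)\,e^{-\operatorname{tr}M}|\le e^{\|M\|_F^2/2}. \tag{7}$$

### A.1 Proof of Theorem 1

The main step is the following positivity result, which we prove below.

**Lemma 2.** *If $M$ is real and $\|M\|_F\le1/2$, then $0.1\psi\le h_M\le1.9\psi$, and $h_M$ is a probability density with*

$$\widehat h_M(s)=\det(I-isM)\,e^{is\operatorname{tr}M}\,\widehat\psi(s).$$

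On $\mathcal A$, the map $v=wu$ is locally Lipschitz, with $J=wDu+u\nabla w^\top$. Differentiating $\|u\|_2^2=1$ gives $u^\top Du=0$. Hence, almost everywhere,

$$\|J\|_F^2=w^2\|Du\|_F^2+\|\nabla w\|_2^2\le2(b/3)^2\le(b/2)^2. \tag{8}$$

We check that $v$ is globally Lipschitz. If the segment $[x,y]$ lies in $\mathcal A$, then (8) gives $\|v(x)-v(y)\|_2\le(b/2)\|x-y\|_2$. Otherwise $w$ vanishes somewhere on the segment, and

$$\|v(x)-v(y)\|_2\le w(x)+w(y)\le\mathrm{Lip}(w)\|x-y\|_2.$$

So $w$ is a weight.

By (8), Lemma 2 applies to $M=J/b$. The numerator in (2) has conditional characteristic function

$$\widehat h_{J/b}(bs)\,e^{-is\operatorname{tr}J}\,e^{-(1-w^2)s^2/2}=\frac{e^{-(1+b^2)s^2/2}}{1+b^2s^2}\,\det(I-isJ)\,e^{s^2w^2/2}.$$

This is (1) with $F=F_b$, so Lemma 1 gives the stated error law. The remaining claims follow because $F_b$ is symmetric with a positive density.

*Proof of Lemma 2.* We first show that

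$$|\psi'|\le\psi,\qquad|\psi^{(j)}|\le\sqrt{e\,(j-1)!}\ \psi\quad(j\ge2). \tag{9}$$

Let $\ell(x)=e^{-|x|}/2$, let $\varphi$ be the standard normal density, and let $Z\sim\mathcal N(0,1)$. We have $\psi(x)=\mathbb E\,\ell(x-Z)$, $\psi^{(j)}=\varphi^{(j-1)}*\ell'$ and $|\ell'|=\ell$ almost everywhere. The first bound follows at once. For the second, the Hermite polynomials satisfy $\mathbb E\,\mathrm{He}_{j-1}(Z)^2=(j-1)!$, so

$$|\psi^{(j)}(x)|\le\mathbb E\big[|\mathrm{He}_{j-1}(Z)|\,\ell(x-Z)\big]\le\sqrt{(j-1)!\ \mathbb E\,\ell(x-Z)^2}.$$

The function $g(z)=\log\ell(x-z)$ is 1-Lipschitz. The Gaussian logarithmic Sobolev inequality [3], $\operatorname{Ent}(f^2)\le2\,\mathbb E[(f')^2]$, applied to $f=e^{tg/2}$, gives Herbst's bound

$$\frac{\mathrm d}{\mathrm dt}\Big(\frac1t\log\mathbb Ee^{tg}\Big)=\frac{\operatorname{Ent}(e^{tg})}{t^2\,\mathbb Ee^{tg}}\le\frac12 .$$

Integrating over $[1,2]$ yields $\mathbb E\,\ell(x-Z)^2\le e\,\psi(x)^2$, which proves (9).

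Now expand $G(z)=\det(I+zM)e^{-z\operatorname{tr}M}=\sum_ja_jz^j$. The coefficients are real, with $a_0=1$, $a_1=0$ and $|a_2|=|\operatorname{tr}(M^2)|/2\le1/8$. By (7), $|G(z)|\le e^{|z|^2/8}$. Cauchy's estimate on the circle of radius $2\sqrt j$ gives $|a_j|\le2^{-j}(e/j)^{j/2}$.

The Stirling bound $j!\le e\sqrt j\,(j/e)^j$ implies $(e/j)^j(j-1)!\le e$. Together with (9), this gives

$$\sum_{j\ge1}|a_j\psi^{(j)}|\le\Big(\frac{\sqrt e}{8}+e\sum_{j\ge3}2^{-j}\Big)\psi=\Big(\frac{\sqrt e}8+\frac e4\Big)\psi\le0.9\,\psi .$$

The series $\sum_{j\ge0}a_j\psi^{(j)}$ therefore converges uniformly and in $L^1$, and lies between $0.1\psi$ and $1.9\psi$. Its Fourier transform is $G(-is)\widehat\psi(s)$. This is also the transform of $h_M$, so the two functions agree. Setting $s=0$ shows that $h_M$ integrates to one. $\square$

### A.2 Proof of Lemma 1

We use a form of Ramer's identity [10] that respects the selection event. Its short proof is included below.

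**Lemma 3.** *Let $v:\mathbb R^n\to\mathbb R^n$ be bounded, Lipschitz and zero outside $\mathcal A$. Put $\Delta=\langle v(Y),Y-\mu\rangle$. For every $\mu$ and every $\zeta\in\mathbb C$,*

$$\mathbb E_\mu\Big[\det\big(I-\zeta Dv(Y)\big)\exp\big\{\zeta\Delta-\zeta^2\|v(Y)\|_2^2/2\big\}\Big]=1 .$$

Note that $w(Y)(\widehat\tau-\tau)=\Delta+\xi$. If (1) holds, we condition on $Y$ and apply Lemma 3 with $\zeta=is$. This gives $\mathbb E_\mu e^{is(\Delta+\xi)}=\phi_F(s)$, which proves sufficiency.

For necessity, suppose that $\Delta+\xi\sim F$ for every $\mu$, and that $\int e^{2a|x|}\,\mathrm dF<\infty$ for some $a>0$. Since $\Delta$ has all exponential moments, the Cauchy–Schwarz inequality gives $\mathbb E_\mu e^{a|\xi|}<\infty$ for every $\mu$. For almost every $y$, the function

$$R_y(\zeta)=\mathbb E[e^{\zeta\xi}\mid Y=y]-\det(I-\zeta J(y))\,e^{-\zeta^2w(y)^2/2}\int e^{\zeta x}\,\mathrm dF(x)$$

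is therefore analytic on the strip $|\operatorname{Re}\zeta|<a$. Let $r_j(y)$ be its Taylor coefficients at zero. By Lemma 3,

$$\mathbb E_\mu\big[e^{\zeta\Delta}R_Y(\zeta)\big]=0\qquad\text{for }|\zeta|<a/2 .$$

We may expand this identity term by term. Indeed, the absolute series is bounded by $e^{a|\Delta|/2}(\mathbb E[e^{a|\xi|/2}\mid Y]+C)$ for a constant $C$, and this is integrable.

We now argue by induction on $j\ge0$. If $r_0,\dots,r_{j-1}$ vanish almost everywhere, the coefficient of $\zeta^j$ gives $\mathbb E_\mu r_j(Y)=0$ for all $\mu$. The laws $\mathbb P_\mu$ form a full exponential family, which is complete, so $r_j=0$ almost everywhere. Hence $R_y$ vanishes on the strip for almost every $y$. Taking $\zeta=is$ gives (1).

*Proof of Lemma 3.* First let $\zeta$ be real, with $|\zeta|\,\mathrm{Lip}(v)<1$. By the contraction principle, $y\mapsto y-\zeta v(y)$ is a bi-Lipschitz bijection of $\mathbb R^n$. Its Jacobian determinant is positive. It fixes every point outside $\mathcal A$, so it maps $\mathcal A$ onto $\mathcal A$. Changing variables,

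$$\int_{\mathcal A}e^{-\|y-\zeta v(y)-\mu\|_2^2/2}\det(I-\zeta Dv(y))\,\mathrm dy=\int_{\mathcal A}e^{-\|x-\mu\|_2^2/2}\,\mathrm dx .$$

Expanding the square proves the claim for these $\zeta$. Since $v$ and $Dv$ are bounded, the expectation is an entire function of $\zeta$, and the claim extends to $\mathbb C$. $\square$

### A.3 Proof of Theorem 2

*Part (a).* Comparing second cumulants in (1) gives

$$\operatorname{Var}(\xi\mid Y=y)=\operatorname{Var}(F)-w(y)^2-\operatorname{tr}(J(y)^2).$$

The left side is nonnegative, which proves the lower bound.

For the upper bound, let $\kappa_j$ be the eigenvalues of $J(y)$. By (6), $\sum|\kappa_j|^3\le\varepsilon^3$ and $\sum(\operatorname{Im}\kappa_j)^2\le\varepsilon^2$. In particular $V\ge-\varepsilon^2$, so the stated law is well defined. Put

$$W(z)=(1-z)e^{z+z^2/2},\qquad Q(\zeta)=e^{6\varepsilon^2\zeta^2}\prod_jW(\zeta\kappa_j).$$

For the stated law, the right side of (1) equals

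$$\exp\Big\{-is\operatorname{tr}J-\tfrac12\big(V-w^2-\operatorname{tr}(J^2)\big)s^2\Big\}\cdot\frac{Q(is)}{1+400\varepsilon^2s^2}.$$

The first factor is a normal characteristic function, possibly degenerate. It remains to show that the second is a characteristic function. By rescaling, we may take $\varepsilon=1$.

We claim that, with $x=\operatorname{Re}z$,

$$\log|W(z)|\le\min\{x^2,\ 2|x||z|^2\}. \tag{10}$$

By (7), $\log|W(z)|\le(|z|^2+\operatorname{Re}z^2)/2=x^2$. This also implies the second bound when $x\ge1/2$. When $x<1/2$, integrate $W'/W=-z^2/(1-z)$ along the horizontal segment from the imaginary axis to $z$. At the start of this segment $\log|W|\le0$, and along it $|W'/W|\le2|z|^2$. This proves (10).

Let $\zeta=a+is$ with $|a|\le1/4$. Then $|\operatorname{Re}(\zeta\kappa_j)|\le|\kappa_j|/4+|s\operatorname{Im}\kappa_j|$. If the second term is the larger, we use the first bound in (10); otherwise we use the second bound. In both cases,

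$$\log|W(\zeta\kappa_j)|\le4s^2(\operatorname{Im}\kappa_j)^2+|\kappa_j|^3(s^2+1/16).$$

Summing over $j$ gives $|Q(a+is)|\le e^{7/16-s^2}$.

Define $\nu(t)=(2\pi)^{-1}\int Q(is)e^{-ist}\,\mathrm ds$, which is real because $Q$ is real on the real axis. Shifting the contour to $\operatorname{Re}\zeta=\pm1/4$ shows that

$$|\nu(t)|\le\frac{e^{7/16}}{2\sqrt\pi}\,e^{-|t|/4}\le\tfrac12e^{-|t|/4}.$$

Thus $\widehat\nu(s)=Q(is)$ and $\int\nu=1$.

The density $\ell_{20}$ of $\mathrm{Lap}(20)$ satisfies $|\ell_{20}(x-t)/\ell_{20}(x)-1|\le e^{|t|/20}-1$. Consequently,

$$\frac{(\nu*\ell_{20})(x)}{\ell_{20}(x)}\ge1-\frac12\int\big(e^{|t|/20}-1\big)e^{-|t|/4}\,\mathrm dt=1-(5-4)=0 .$$

So $\nu*\ell_{20}$ is a probability density with the required transform. It depends continuously on $J(y)$, and hence measurably on $y$. Lemma 1 now applies.

*Part (b).* We use a standard fact [7, Chapter 7]. If a characteristic function equals $M(is)$, where $M$ is analytic on $|\operatorname{Re}\zeta|<a$, then the moment generating function is finite and equals $M$ on $(-a,a)$.

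Suppose that $\int e^{a|x|}\,\mathrm dF<\infty$ for some $a>1/\kappa$. By (1) and this fact, for almost every $y$ and all real $|t|<a$,

$$\mathbb E[e^{t\xi}\mid Y=y]=\det(I-tJ(y))\,e^{-t^2w(y)^2/2}\int e^{tx}\,\mathrm dF(x).$$

The left side is positive. For $y$ in a set of positive measure, the right side vanishes at some real $t$ with $|t|\le1/\kappa$. This is a contradiction.

*Part (c).* Suppose that $\xi=\xi(Y)$. By (1), for almost every $y$ the entire function

$$\det(I-isJ(y))\exp\{s^2w(y)^2/2-is\xi(y)\}$$

equals $1/\phi_F(s)$ for real $s$ near zero, so it does not depend on $y$. The exponential of a nonconstant polynomial is never a rational function. Hence neither the exponent nor the determinant depends on $y$. $\square$

### A.4 Proof of Theorem 3

Put $v_j=w_ju_j$ and $J_j=Dv_j$. As in Appendix A.1, each $w_j$ is a weight, and $\|J_j/b\|_F\le\sqrt2/(12q)\le\eta$, where $\eta=1/(8q)$. Fix $y$, and expand in multi-indices $\gamma$:

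$$G(z)=\det\Big(I+\sum_jz_jJ_j/b\Big)\exp\Big\{-\sum_jz_j\operatorname{tr}J_j/b\Big\}=1+\sum_{|\gamma|\ge2}a_\gamma z^\gamma .$$

By (7), $|G(z)|\le\exp\{\eta^2(\sum_j|z_j|)^2/2\}$. For $|\gamma|=N$, apply Cauchy's estimate with radii $\gamma_j/(\eta\sqrt N)$, setting $z_j=0$ when $\gamma_j=0$. Since $\gamma_j^{\gamma_j}\ge\gamma_j!$, we obtain

$$|a_\gamma|\le e^{N/2}\eta^NN^{N/2}/\gamma!\,.$$

Let $\Psi(x)=\prod_j\psi(x_j)$. By (9), $|\psi^{(r)}|\le r^{r/2}\psi$ for all $r\ge1$, and so $|\partial^\gamma\Psi|\le N^{N/2}\Psi$. Using $\sum_{|\gamma|=N}1/\gamma!=q^N/N!$ and $N^N\le e^NN!$, we find

$$\sum_{|\gamma|\ge2}|a_\gamma\,\partial^\gamma\Psi|\le\Psi\sum_{N\ge2}(e^{3/2}/8)^N\le0.72\,\Psi .$$

Thus $h=\Psi+\sum_{|\gamma|\ge2}a_\gamma\partial^\gamma\Psi$ is a probability density on $\mathbb R^q$, with transform $G(-is)\widehat\Psi(s)$.

The Gram matrix $\Gamma$ of $v_1(y),\dots,v_q(y)$ satisfies $\Gamma\preceq\Lambda I$, because $w_j\le1$. Given $Y$, draw independent $H\sim h$ and $Z\sim\mathcal N(0,\Lambda I-\Gamma)$, and put

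$$\xi_j=bH_j-\operatorname{tr}J_j+Z_j,\qquad\widehat\tau_j=\langle u_j(Y),Y\rangle+\xi_j/w_j(Y).$$

Then

$$\mathbb E\big[e^{i\langle s,\xi\rangle}\mid Y\big]=\det\Big(I-i\sum_js_jJ_j\Big)\,e^{s^\top\Gamma s/2}\prod_je^{-\Lambda s_j^2/2}\,\widehat\psi(bs_j).$$

Apply Lemma 3 to $v=\sum_js_jv_j$ with $\zeta=i$. It shows that the joint characteristic function of the standardized errors is the final product in this display, as required. $\square$

### A.5 Proof of Proposition 1

We use the completeness argument for similar tests, as in [2]. Suppose that $L$ exists, and put

$$\pi(y,t)=\mathbb P\{L\le t\mid Y=y\}-(1-\alpha).$$

Let $\nu_\omega$ be the conditional law of $Y$ given $u(Y)=\omega$ under $\mathbb P_0$. For almost every $\omega$ it has all exponential moments. Under $\mathbb P_\mu$, the conditional law is proportional to $e^{\langle\mu,y\rangle}\nu_\omega(\mathrm dy)$.

Write $\mu=t\omega+z$ with $z\perp\omega$. By the hypothesis and Fubini's theorem, for almost every $\omega$ and Lebesgue almost every $t$,

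$$\int\pi(y,t)\,e^{t\langle\omega,y\rangle}e^{\langle z,y\rangle}\,\nu_\omega(\mathrm dy)=0$$

for almost every $z\perp\omega$, and hence for all such $z$ by continuity. Fix such an $\omega$ and a sequence of such values $t_j\to-\infty$. Uniqueness of Laplace transforms gives

$$\mathbb E_{\nu_\omega}\big[\pi(Y,t_j)\,e^{t_j\langle\omega,Y\rangle}\ \big|\ \mathcal P_\omega^\perp Y\big]=0\quad\text{for all }j,\ \text{almost surely}.$$

The conditional law in this display is carried by $\mathcal F_Y$. Since $L$ is real-valued, $\pi(y,t_j)\to-(1-\alpha)$ for each $y$. If $\mathcal F_Y$ is finite, the conditional expectation is therefore negative for large $j$. So $\mathcal F_Y$ is almost surely infinite, which contradicts the assumption. $\square$

## B Pseudo-code: inference along a fitted direction

**Algorithm 1** Exact selective interval for one group

1. **Input:** response $Y$, the ingredients $f,K,d$ of Section 3.1, a fixed $b>0$, and a level $\alpha$.
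2. At $Y$, compute $u=f/\|f\|_2$, the weight $w=\min\{1,\ bd/3,\ b\|f\|_2/(3K)\}$, and $J$ from (4).
3. Draw $H\sim\psi$ and $U\sim\mathrm{Uniform}[0,1]$ repeatedly, until $2U\psi(H)\le h_{J/b}(H)$.
4. Draw $Z\sim\mathcal N(0,1)$ and compute $\widehat\tau$ from (2).
5. **Output:** the interval $\widehat\tau\pm c_{\alpha/2}/w$, the lower bound $\widehat\tau-c_\alpha/w$, and the p-value $1-F_b(w\widehat\tau)$.

By Lemma 2, Step 3 samples exactly from $h_{J/b}$ and takes two trials on average.
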